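# Local Steps Cost Samples in Hybrid Federated Linear Regression: Implicit Bias and Test-Risk Lower Bounds for HSGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hybrid Stochastic Gradient Descent (HSGD) algorithm of Yu et al. trains on records split between hospitals and wearable devices, with part of one record on each device. Its convergence guarantee concerns the training gradient and requires a small learning rate. We study how far this guarantee can be extended to larger learning rates and to test error. We consider linear models with square loss, feature blocks of norm at most one, noiseless labels, and a constant learning rate $\eta\le 1/2$.

First, suppose that hospital features are orthonormal and device features have unit norm. Then $Q$ local steps on mini-batches of size $s$ impose a hidden ridge penalty $\Gamma\asymp\max\{1,\min\{\eta Q,s\}\}$ on the device model. For random sign features of large hospital dimension, and $\Gamma$ above a constant, HSGD needs $\Omega(\Gamma d_2)$ patients to learn $d_2$ device weights, however long it runs. Without local steps, $O(d_2\log d_2)$ patients suffice. For one hospital with $K$ patients, full participation and unit-norm device features, the worst-case test risk is $\eta Q/K$ up to a factor $O(\log K)$, when $\eta Q$ lies between a constant and $K$.

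Second, if device norms may vary, then for every $Q\ge2$ and every $\eta\le1/2$ there is a distribution on which HSGD fits the training data with probability $0.99$ but keeps test risk $\Omega(\min\{1,\eta(Q-1)\}^2)$, however large $K$ is. This is tight up to an additive $O(\log K/K)$ when the two aggregation intervals are equal and $\eta Q\le1/4$.

## I. Introduction

An e-health record is stored in two places. A hospital holds laboratory results and images for many patients, while each wearable device holds the vital signs of one patient. Yu et al. [1] proposed HSGD to train on such data. The hospital and a mini-batch of devices exchange intermediate results, and each party takes $Q$ gradient steps with the other side frozen. An edge node averages the device models, and a cloud server averages across hospitals every $P$ iterations.

For a $\rho$-smooth loss with initial gap $\Delta$ and gradient variance $\delta^2$, Theorem 1 of [1] bounds the average squared training gradient over $T$ iterations by

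$$\frac{4\Delta}{\eta T}+12P\rho\eta\delta^2+96Q^2\rho^2\eta^2\delta^2,\qquad\text{provided that }\eta\le\frac1{8P\rho}.\tag{1}$$

One would like to improve this in two ways. The first is to allow $\eta$ of order $1/\rho$, so that local steps can reduce the number of rounds. The second is to control the error on new patients, which the experiments in [1] measure. In horizontal federated learning of noiseless linear models, the two goals are compatible. Every update is a combination of complete records, so an interpolating limit reached from zero is the minimum-norm interpolator, whatever $Q$ is.

The three-tier structure breaks this argument for two reasons. First, the two sides saturate at different times. A device has fitted its one record once $\eta Q\approx1$, and the edge node then divides its update by $s$. The hospital works on all $s$ records and keeps making progress until $\eta Q\approx s$. It can therefore memorize the labels before the devices have learned them. Second, local steps rescale each device's update according to its own feature norm. Records with different labels can then push the shared weights in the same direction.

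We turn both observations into lower bounds. All results concern linear models with square loss and zero initialization, and the risk bounds assume noiseless labels. Our contributions are as follows.

- We identify the implicit bias of HSGD. Its mean iterate stays in an explicit subspace that does not depend on $P$. For orthonormal hospital features and unit-norm device features, the device model converges to ridge regression with penalty $\Gamma$ (Theorem 1).
- For nearly orthonormal hospital features and unit-norm device features of small spectral norm, we show that large steps speed up training and keep the mean device model near zero at every round (Theorem 2). On random sign features, this costs a factor $\Gamma$ in sample size (Corollary 1).
- For one hospital with full participation and unit-norm device features, we prove a distribution-free upper bound that matches this loss up to a logarithm (Theorem 3).
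- For varying device norms, we construct a test-risk floor that persists inside the learning-rate range of (1). We match it when $P=Q$ and $\eta Q\le1/4$ (Theorem 4).

Section II discusses earlier work. Sections III and IV give the model and the algorithm. Section V states the main results, which are proved in Appendix A. Section VI examines the tuning strategies of [1], Section VII evaluates the penalty numerically, and Section VIII concludes.

## II. Related Works

**Horizontal federated learning.** Federated averaging [2] has fast guarantees under interpolation [3]. On separable classification data, local steps can accelerate training [4], and the centralized implicit bias is recovered for any number of local steps [5]. Generalization with local updates in linear models is studied in [6]. On quadratics, local steps act as a polynomial filter [7], a description that we also use. Wang [8] gives a sharp trade-off between conditioning and the bias caused by clients with different minimizers. *In these works each client updates all parameters from complete records. In our examples all records share a minimizer, and the harm comes from applying different filters to different parameter blocks.*

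**Vertical and hybrid federated learning.** Local steps on stale intermediate results were analyzed for vertical partitions in [9], for two tiers in [10], and for three tiers in [1]. Fang and Klabjan [11] give a two-sample least-squares counterexample for another doubly partitioned method. *These analyses concern the training objective. They do not determine which interpolating model is selected.*

**Implicit bias.** Three known ideas underlie our arguments. A preconditioner changes the norm that an interpolator minimizes [12]. Kaczmarz iterations with a mismatched adjoint stay in the range of that adjoint [13]. Many uninformative features act as a ridge penalty [14]. Separately, competition between modalities is known to arise in centralized networks [15]. *Here the suppression of one modality is created by the communication protocol, on problems that centralized gradient descent solves.*

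We know of no earlier characterization of the implicit bias or the test risk of HSGD.

## III. Hybrid Federated Learning

### A. System Model

There are $K\ge2$ patients, divided into $M$ groups of size $n=K/M$. For patient $i$, the hospital stores $a_i\in\mathbb R^{d_1}$ and the device stores $b_i\in\mathbb R^{d_2}$. Both know the label $y_i$. The matrices $A$ and $B$ have rows $a_i$ and $b_i$, and $X=[A\ \ B]$. A subscript $m$ or $\xi$ selects the rows of a group or of a mini-batch. Norms are Euclidean or spectral, and $c,C$ denote positive absolute constants.

### B. Problem Formulation

The model $\theta=(u,v)$ predicts $\langle a,u\rangle+\langle b,v\rangle$. In the terms of [1], $u$ is the hospital side model, $v$ is the device side model, and the combined model adds their outputs. Each record contributes half its squared error to the objective. There is no regularizer except in Proposition 4.

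The residual is $r=X\theta-y$, and the training loss is $\hat L(\theta)=\|r\|^2/K$. The test risk $L(\theta)$ is the expected squared error on a new patient. The symbol $\mathbb E$ refers to mini-batch sampling with the data fixed, unless stated otherwise.

## IV. Hybrid Stochastic Gradient Descent Algorithm

Training starts at $\theta_0=0$. In one *local round*, a group draws a uniformly random set $\xi$ of $s\le n$ of its patients and exchanges intermediate results. Three operations follow.

1. The hospital takes $Q$ gradient steps in $u$ on the mean loss over $\xi$, with $v$ frozen.
2. Each device in $\xi$ takes $Q$ gradient steps in $v$ on its own loss, with $u$ frozen.
3. The edge node averages the $s$ device models.

After $\Lambda=P/Q$ local rounds, the server averages the group models. We write $\theta_t=(u_t,v_t)$ for the result of the $t$-th global aggregation.

Define

$$\phi(x)=\eta\sum_{j=0}^{Q-1}(1-\eta x)^j,\qquad\text{so that}\qquad x\phi(x)=1-(1-\eta x)^Q .$$

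Each hospital step multiplies its view of the batch residual by $I-\eta A_\xi A_\xi^{\mathsf T}/s$. Each device step multiplies its view of $r_i$ by $1-\eta\|b_i\|^2$. Summing the steps shows that a local round is

$$u\leftarrow u-\frac1sA_\xi^{\mathsf T}\phi\!\left(\frac{A_\xi A_\xi^{\mathsf T}}s\right)r_\xi,\qquad v\leftarrow v-\frac1s\sum_{i\in\xi}\phi(\|b_i\|^2)\,b_ir_i.\tag{2}$$

We use the notation

$$\tau=\eta Q,\qquad\tau_0=\eta(Q-1),\qquad w_1=\phi(1/s),\qquad w_2=\phi(1),\qquad\Gamma=w_1/w_2 .$$

For $\eta\le1/2$, Lemma 1 in Appendix A gives $1\le\Gamma\le s$ and

$$0.63\le\frac{\Gamma}{\max\{1,\min\{\tau,s\}\}}\le1.6.\tag{3}$$

## V. Generalization Analysis

Assumption 1 is in force throughout. The other two are used where indicated.

**Assumption 1.** We have $\|a_i\|\le1$, $\|b_i\|\le1$, and $0<\eta\le1/2$.

**Assumption 2.** Records are drawn i.i.d. from a distribution with $\|a\|,\|b\|\le1$ and $y=\langle(a,b),\theta^*\rangle$, where $\|\theta^*\|\le1$.

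**Assumption 3.** Device features have norm exactly one.

Under Assumption 1 we may take $\rho=2$. We thus allow every $\eta\le1/\rho$, whereas (1) requires $\eta\le1/(16P)$.

Let $I_\xi$ select the coordinates in $\xi$, and put

$$D_m=\frac ns\,\mathbb E\!\left[I_\xi^{\mathsf T}\phi(A_\xi A_\xi^{\mathsf T}/s)I_\xi\right],\qquad D=\operatorname{diag}(D_1,\dots,D_M),$$

$$W=\operatorname{diag}\big(\phi(\|b_i\|^2)\big),\qquad\Xi=AA^{\mathsf T}D+BB^{\mathsf T}W .$$

**Theorem 1.** *Let the labels and the parameters $M,P,Q,s$ be arbitrary.*

*(a) For every $t$ there is $\omega_t\in\mathbb R^K$ such that*

$$\mathbb Eu_t=A^{\mathsf T}D\omega_t,\qquad\mathbb Ev_t=B^{\mathsf T}W\omega_t,\qquad\Xi\omega_t=y+\mathbb Er_t .$$

*(b) Suppose that $AA^{\mathsf T}=I$ and Assumption 3 holds. Then $\theta_t$ converges almost surely to the interpolator that minimizes $\|u\|^2+\Gamma\|v\|^2$. Its device part is*

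$$\hat v=(B^{\mathsf T}B+\Gamma I)^{-1}B^{\mathsf T}y.\tag{4}$$

For $Q=1$ we have $D=W=\eta I$ and $\Gamma=1$, which is the usual minimum-norm bias. Local steps multiply the penalty by $\Gamma$. This has the same effect as dividing the empirical second moments $B^{\mathsf T}B$ and $B^{\mathsf T}y$ by $\Gamma$.

The size of the penalty comes from having one record per device. Suppose that a single party held all of $B$, with $M=1$, $s=K$ and $B^{\mathsf T}B=(K/d_2)I$. Then $w_2$ would be replaced by $\phi(1/d_2)$, and the penalty would remain $O(1)$ for all $\tau\le d_2$.

The next result allows non-orthogonal data and covers every round, so early stopping does not avoid it.

**Theorem 2.** *Suppose that Assumption 3 holds, $0.95I\preceq AA^{\mathsf T}\preceq I$, and $\|B\|^2\le\Gamma/10$. Let the labels be arbitrary.*

*(a) For all $M,P,s$ and every $t$,*

$$\|\mathbb Ev_t\|\le\frac{3\|B\|\,\|y\|}{\Gamma}.$$

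*(b) If $P=Q$, then $\mathbb E\hat L(\theta_t)\le\big(1-\frac{w_1}{5K}\big)^t\hat L(0)$.*

Since $w_1\asymp\min\{\tau,s\}$, part (b) shows that on these data the learning rate can be raised far beyond (1), and the round bound improves in proportion. Part (a) gives the price.

**Corollary 1.** *There is a constant $C$ with the following property. Let $a$ and $b$ have independent uniform entries $\pm0.98/\sqrt{d_1}$ and $\pm1/\sqrt{d_2}$, respectively. Let $y=\langle b,v^*\rangle$ with $\|v^*\|=1$. Suppose that*

$$d_1\ge CK,\qquad\Gamma\ge C,\qquad K\le\Gamma d_2/C .$$

*Then, with probability at least $1-4e^{-K}$ over the data, for every $P$ and every $t$,*

$$\mathbb EL(\theta_t)\ge0.9\,L(0)=0.9/d_2 .$$

With $P=Q=1$, Theorem 4(b) below shows that $O(d_2\log d_2)$ patients suffice to reach any fixed fraction of $L(0)$ on the same distribution.

In [1], a fixed fraction $\alpha$ of the devices participates, so $s=\alpha K/M$. If $\tau\ge s$, the last condition of Corollary 1 holds as soon as $d_2$ exceeds a constant times $M/\alpha$. This condition does not involve $K$. Thus, when $d_1$ and $Q$ grow with the cohort, recruiting more patients does not help.

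The factor $\Gamma$ is essentially the whole loss in the following setting.

**Theorem 3.** *Let $M=1$ and $s=K$, and suppose that Assumptions 2 and 3 hold. Then $\theta_t$ converges to an interpolator $\hat\theta=(\hat u,\hat v)$.*

*(a) With probability at least $1-1/K$ over the data,*

$$L(\hat\theta)\le C\max\{1,\tau\}\frac{\ln K}K .$$

*(b) If $g=\lambda_{\min}(AA^{\mathsf T})>0$, then for every $t$,*

$$\|v_t\|\le\frac{4\|B\|\,\|y\|}{\min\{\tau g,K\}}.$$

*Moreover, $\hat v\to(B^{\mathsf T}B+KI)^{-1}B^{\mathsf T}y$ as $Q\to\infty$ with $\eta$ fixed.*

Taking $d_2=\lceil CK/\Gamma\rceil$ in Corollary 1 gives risk at least $c\Gamma/K$. Hence, in the setting of Theorem 3, when $\tau$ lies between a large constant and $K$, the worst-case risk is between $c\tau/K$ and $C\tau\ln K/K$.

Part (b) needs only that the hospital is able to interpolate. If $y=Bv^*$, the limit as $Q\to\infty$ retains at most half of each component of $v^*$ in the eigenbasis of $B^{\mathsf T}B$, because $B^{\mathsf T}B\preceq KI$.

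So far the harm requires $\tau$ to be large. Without Assumption 3, it occurs at every learning rate.

**Theorem 4.** *(a) For every $Q\ge2$, $\eta\le1/2$ and $K$, there is a distribution satisfying Assumption 2 with the following two properties, for all $M,P,s$.*

- *Every iterate, and every average of iterates, satisfies*
$$L(\theta)\ge0.99\,L(0)\ge c\min\{1,\tau_0\}^2 .$$
- *With probability at least $0.99$ over the data, $\hat L(\theta_t)\to0$ almost surely.*

*(b) Suppose that Assumption 2 holds, $P=Q\ge1$, and $\tau\le1/4$. Let $R\ge1$ be an integer with $R\tau\tau_0^2\le1$, and put $\bar\theta=\frac1R\sum_{t<R}\theta_t$. For all $M$ and $s$, with probability at least $1-1/K$ over the data,*

$$\mathbb EL(\bar\theta)\le C\left(\frac1{\tau R}+\frac{\ln K}K\right).$$

For $Q\ge2$, the largest admissible $R$ gives $O(\tau_0^2+\ln K/K)$, which matches part (a) up to the additive term. Part (a) does not contradict (1), since the training gradient tends to zero. It shows that the order $Q^2\eta^2$ of the last term in (1) survives as a floor on the test risk, even after the training loss has vanished.

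## VI. Consequences for the Adaptive Strategies

### A. The Relation of Global and Local Aggregation Intervals

Strategy 1 of [1] recommends $P=Q$.

**Proposition 1.** *Under the hypotheses of Theorem 2, $\mathbb E\theta_t$ converges to a limit that does not depend on $P$.*

*Proof.* The proof of Theorem 2(a) shows that $\Xi$ is invertible and $\mathbb Er_t\to0$. Theorem 1(a) then gives $\omega_t\to\Xi^{-1}y$. None of $D,W,\Xi$ depends on $P$. ∎

*Consequence 1:* On these data, more frequent global aggregation does not correct the bias.

### B. The Number of Local Steps

Strategy 2 of [1] uses $Q$ to trade accuracy against communication.

**Proposition 2.** *Fix $Q\ge2$, $\eta\le1/2$, and any $K,M,P,s$. For every $S\ge1$, there is a distribution satisfying Assumption 2 on which all iterates from the first $S$ local rounds, and their averages, have risk at least $cS^{-2/3}$.*

*Proof.* Theorem 4(a) gives the lower bound $c\min\{1,\tau/2\}^2$. For a second bound, let $a=0$ and $y=b=\pm\sqrt q$, where $q=\min\{1,1/(2\tau S)\}$. Every gradient step multiplies $1-v$ by $1-\eta q$. Hence $1-v\ge1-\tau qS\ge1/2$, and the risk is at least $q/4$. The first bound suffices if $\tau\ge S^{-1/3}$, and the second suffices otherwise. ∎

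*Consequence 2:* Theorem 4(b) with $\tau=S^{-1/3}/4$ attains this rate up to $O(\ln K/K)$. With $P=Q=1$ and $\eta=1/4$, it gives the better rate $O(1/S+\ln K/K)$.

### C. Adjusting the Learning Rate

Strategy 3 of [1] lowers $\eta$ as $Q$ grows. Theorem 4(a) quantifies how much is needed: worst-case risk $O(\ln K/K)$ requires $\eta(Q-1)=O(\sqrt{\ln K/K})$. The experiments in [1] also halve $\eta$ periodically. Such a decay can come too late.

**Proposition 3.** *Assume the hypotheses of Theorem 2, with $M=1$ and $s=K$. Run $T_0\ge\frac{10K}{9w_1}\ln\Gamma$ local rounds with $(\eta,Q)$, and continue with arbitrary $\eta_t\le1/2$ and $Q_t\ge1$. Then $\|v_t\|\le5\|B\|\|y\|/\Gamma$ after every local round.*

*Proof.* Index by local rounds, and let $\phi_t,w_{1,t},w_{2,t}$ correspond to $(\eta_t,Q_t)$. Put $G=AA^{\mathsf T}$. Round $t$ multiplies the residual by $I-\Xi_t/K$, where

$$\Xi_t=G\phi_t(G/K)+w_{2,t}BB^{\mathsf T}.$$

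This matrix is symmetric. By Lemma 1 and $\|B\|^2\le K/10$, the eigenvalues of $\Xi_t/K$ lie in $[0.95w_{1,t}/K,\,1.1]$. Since $w_{1,t}\le K$, we obtain

$$\|r_{t+1}\|\le(1-0.9w_{1,t}/K)\|r_t\| .$$

In particular, $\|r_{T_0}\|\le\|y\|/\Gamma$. Using $w_{2,t}\le w_{1,t}$ and telescoping, the total later movement of $v$ is at most

$$\|B\|\sum_{t\ge T_0}\frac{w_{1,t}}K\|r_t\|\le\frac{10}9\|B\|\,\|r_{T_0}\| .$$

Adding Theorem 2(a) finishes the proof. ∎

*Consequence 3:* Once the hospital has memorized the labels, too little residual remains to train the devices.

### D. Adding a Regularizer

The objective in [1] includes a regularizer on both sides.

**Proposition 4.** *Let $M=1$, $s=K$ and $AA^{\mathsf T}=I$, and suppose that Assumption 3 holds. Add $\frac\mu2\|u\|^2$ and $\frac\mu2\|v\|^2$ to the local objectives, where $0<\mu\le1$. Then every fixed point satisfies*

$$v=(B^{\mathsf T}B+\Pi)^{-1}B^{\mathsf T}y,\qquad\text{with }\ \Pi\succeq\Gamma(I-\hat\Sigma_2),\quad\hat\Sigma_2=B^{\mathsf T}B/K .$$

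*Proof.* The hospital increment is $-\phi(A^{\mathsf T}A/K+\mu I)(A^{\mathsf T}r/K+\mu u)$, and the first factor is invertible. At a fixed point we therefore have $Au=-r/(\mu K)$, so that $r=\frac{\mu K}{1+\mu K}(Bv-y)$.

The increment of device $i$ is $-\phi(b_ib_i^{\mathsf T}+\mu I)(b_ir_i+\mu v)$. Setting its average to zero gives the stated equation with

$$\Pi=(1+\mu K)\left[\frac{\phi(\mu)}{\phi(1+\mu)}(I-\hat\Sigma_2)+\hat\Sigma_2\right].$$

By Lemma 1, $\phi(1+\mu)\le w_2$ and $(1+\mu K)\phi(\mu)\ge\phi(1/K)$. For the latter, use the monotonicity of $\phi$ if $\mu\le1/K$, and that of $x\phi(x)$ otherwise. ∎

*Consequence 4:* When $\|\hat\Sigma_2\|\le1/2$, no common regularization strength in $(0,1]$ brings the penalty below $\Gamma/2$.

## VII. Numerical Evaluation

The table evaluates (4) and is not an experiment. We take $\eta=1/2$ and $s=29$, which is about the batch size used for MIMIC-III in [1]. We also take $B^{\mathsf T}B=10I$ and $y=Bv^*$. The relative squared error of the device model is then $(\Gamma/(\Gamma+10))^2$.

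| $Q$ | 1 | 2 | 5 | 20 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\Gamma$ | 1 | 1.32 | 2.49 | 8.52 | 23.9 | 29 |
| Relative squared error | 0.008 | 0.014 | 0.040 | 0.21 | 0.50 | 0.55 |

In every column, the training loss converges to zero.

## VIII. Conclusion

For linear models, the local steps of HSGD change which interpolator is learned. Raising the learning rate beyond (1) can accelerate training while costing a factor $\Gamma$ in sample size. With unequal device norms, even the learning rates allowed by (1) leave a worst-case test-risk floor that more patients cannot remove.

These lower bounds concern HSGD, and they do not apply to every hybrid protocol. Apart from Proposition 3, they assume constant parameters. The matching upper bounds require either one hospital with full participation or $P=Q$ with $\eta Q\le1/4$. Extensions to trainable combined models and to the cross-entropy loss remain open.

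## Appendix A

### A. Proof of Lemmas

Lemmas 2 and 3 are standard, and we prove them for completeness.

**Lemma 1.** *On $[0,1/\eta]$, the function $\phi$ is positive and nonincreasing, and $x\phi(x)$ is nondecreasing. Moreover,*

$$0.63\min\{\tau,1/x\}\le\phi(x)\le\min\{\tau,1/x\},\qquad\tau-\phi(x)\le\tau\tau_0x/2 .$$

*For $x\le1$ we have $x\phi(x)<1$.*

*Proof.* Positivity, monotonicity and the upper bounds follow from the two formulas for $\phi$. For the lower bound,

$$x\phi(x)\ge1-e^{-\tau x}\ge(1-e^{-1})\min\{1,\tau x\}.$$

The bound on $\tau-\phi(x)$ follows by summing $1-(1-\eta x)^j\le j\eta x$ over $j<Q$. ∎

**Lemma 2.** *Let $\tilde X\vartheta=\tilde y$ be a consistent linear system. Suppose that $\vartheta_0=0$, that each local round has the form*

$$\vartheta\leftarrow\vartheta-\tfrac1s\tilde X_\xi^{\mathsf T}(\tilde X_\xi\vartheta-\tilde y_\xi),$$

*and that $\|\tilde X_\xi\|^2<2s$ for every batch. Then, for any $M$ and $\Lambda$, the global models converge almost surely to the minimum-norm solution.*

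*Proof.* Let $z$ be the difference from that solution. There are finitely many batches, so $\|\tilde X_\xi\|^2/s\le2-\beta$ for some $\beta>0$. Expanding the square shows that a local round decreases $\|z\|^2$ by at least $\beta\|\tilde X_\xi z\|^2/s$.

Keep only the decrease from the first local round of each group, and use convexity for the global average. This gives

$$\mathbb E\big[\|z_{t+1}\|^2\mid z_t\big]\le\|z_t\|^2-\frac\beta K\|\tilde Xz_t\|^2 .$$

Since $z_t$ lies in the row space of $\tilde X$, the sequence $\mathbb E\|z_t\|^2$ decays geometrically. It is summable, so $z_t\to0$ almost surely. ∎

**Lemma 3.** *Let $\varepsilon=60\ln K/K$. Under Assumption 2, with probability at least $1-1/K$, every $\theta$ satisfies*

$$L(\theta)\le2\hat L(\theta)+\varepsilon\|\theta-\theta^*\|^2 .$$

*Proof.* Expectations here are over the data. We use the intrinsic matrix Bernstein inequality [16, Theorem 7.7.1]. It states that if $Y_i$ are independent, symmetric and centered, with $\|Y_i\|\le\ell$ and $\sum_i\mathbb EY_i^2\preceq V$, then for $q\ge\sqrt{\|V\|}+\ell/3$,

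$$\Pr\Big[\lambda_{\max}\Big(\sum_iY_i\Big)\ge q\Big]\le\frac{4\operatorname{tr}V}{\|V\|}\exp\left(-\frac{q^2/2}{\|V\|+\ell q/3}\right).$$

Let $x=(a,b)$, $\Sigma=\mathbb Exx^{\mathsf T}$ and $\hat\Sigma=X^{\mathsf T}X/K$. It suffices to show that $\Sigma\preceq2\hat\Sigma+\varepsilon I$. This is immediate if $\|\Sigma\|\le\varepsilon$, so assume $\varepsilon<\|\Sigma\|\le2$.

Put $x_i'=(\Sigma+\varepsilon I)^{-1/2}x_i$ and $\Sigma'=\mathbb Ex_i'x_i'^{\mathsf T}$. Then $\|x_i'\|^2\le2/\varepsilon$ and $1/2\le\|\Sigma'\|\le1$. Apply the inequality with

$$Y_i=\frac{\Sigma'-x_i'x_i'^{\mathsf T}}K,\qquad\ell=\frac2{\varepsilon K},\qquad V=\ell\Sigma',\qquad q=\frac12 .$$

Here $\ell<0.05$, so $q$ is admissible. The failure probability is at most $(16/\varepsilon)e^{-3\varepsilon K/56}\le1/K$. Outside the failure event, $\Sigma-\hat\Sigma\preceq(\Sigma+\varepsilon I)/2$, as required. ∎

### B. Proof of Theorem 1

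(a) The batch is independent of the current group model. By (2), the conditional mean of the increment in group $m$ is

$$-\frac1n\big(A_m^{\mathsf T}D_mr_m,\ B_m^{\mathsf T}W_mr_m\big).\tag{5}$$

Both $D$ and $W$ are block diagonal. Hence (5) belongs to the subspace $\{(A^{\mathsf T}D\omega,B^{\mathsf T}W\omega):\omega\in\mathbb R^K\}$. This subspace contains $\theta_0$ and is closed under averaging, so it contains $\mathbb E\theta_t$. Multiplying $\mathbb E\theta_t$ by $X$ gives the last identity.

(b) Here (2) becomes

$$u\leftarrow u-\frac{w_1}sA_\xi^{\mathsf T}r_\xi,\qquad v\leftarrow v-\frac{w_2}sB_\xi^{\mathsf T}r_\xi .$$

This is the iteration of Lemma 2 with $\vartheta=(u/\sqrt{w_1},v/\sqrt{w_2})$ and $\tilde X=[\sqrt{w_1}A\ \ \sqrt{w_2}B]$. The system is consistent because $A$ has full row rank. Also, $\|\tilde X_\xi\|^2/s\le w_1/s+w_2<2$.

The limit therefore minimizes $\|u\|^2+\Gamma\|v\|^2$ among interpolators. For a given $v$, the smallest feasible value of $\|u\|^2$ is $\|y-Bv\|^2$. This yields (4). ∎

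### C. Proof of Theorem 2

Put $G=AA^{\mathsf T}$. Every principal submatrix of $G$ has its spectrum in $[0.95,1]$. Lemma 1 gives

$$w_1I\preceq\phi(A_\xi A_\xi^{\mathsf T}/s)\preceq\tfrac{20}{19}w_1I .$$

The same bounds hold for $D$, because $\frac ns\mathbb E[I_\xi^{\mathsf T}I_\xi]=I$. Since $W=w_2I$, we can write

$$\Xi=w_1(I+H),\qquad\|H\|\le\frac1{19}+\frac1{20}+\frac{\|B\|^2}\Gamma\le\epsilon:=0.21 .$$

In particular, $\Xi$ is invertible. The diagonal blocks $H_m$ of $H$ also have norm at most $\epsilon$.

(a) Expression (5) is affine in the model, so the means follow the deterministic recursion with increments (5). Put $h=w_1/n\le1$. A local round multiplies the mean residual of group $m$ by $(1-h)I-hH_m$. Summing $\Lambda$ increments and averaging over the groups gives

$$\mathbb Er_{t+1}=\Big(I-\frac hM(I+H)Z\Big)\mathbb Er_t,$$

where $Z$ is block diagonal with blocks

$$Z_m=\sum_{j<\Lambda}\big((1-h)I-hH_m\big)^j .$$

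Let $\zeta=\sum_{j<\Lambda}(1-h)^j$, so that $0<h\zeta\le1$. The binomial expansion gives

$$\|Z_m-\zeta I\|\le\sum_{j<\Lambda}\big(1-h(1-\epsilon)\big)^j-\zeta\le\frac{\zeta}{1-\epsilon}-\zeta .$$

Hence $(I+H)Z=\zeta(I+H')$, where $\|H'\|\le\frac{1+\epsilon}{1-\epsilon}-1<0.54$. It follows that

$$\|\mathbb Er_{t+1}\|\le\Big(1-0.46\,\frac{h\zeta}M\Big)\|\mathbb Er_t\| .$$

Thus $\mathbb Er_t\to0$, and $\|\mathbb Er_t\|\le\|y\|$ for every $t$. Theorem 1(a) now yields

$$\|\mathbb Ev_t\|\le w_2\|B\|\,\big\|\Xi^{-1}(y+\mathbb Er_t)\big\|\le\frac{2w_2\|B\|\|y\|}{0.79\,w_1}\le\frac{3\|B\|\|y\|}\Gamma .$$

(b) Let $\Omega$ be the union of the $M$ batches. Let $\Phi$ be block diagonal with blocks $\phi(A_\xi A_\xi^{\mathsf T}/s)$. Then $r_{t+1}=r_t-pNI_\Omega r_t$, where

$$p=\frac{w_1}{Ms}\le1,\qquad N=\frac{GI_\Omega^{\mathsf T}\Phi+w_2BB^{\mathsf T}I_\Omega^{\mathsf T}}{w_1}.$$

We have $\|N\|\le20/19+1/10<1.16$ and $\mathbb E[NI_\Omega]=\frac sn(I+H)$. For a fixed vector $r$, we also have $\mathbb E\|I_\Omega r\|^2=\frac sn\|r\|^2$. Expanding the square gives

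$$\mathbb E\big[\|r_{t+1}\|^2\mid r_t\big]\le\Big(1-\frac{ps}n\big(2\cdot0.79-1.16^2\big)\Big)\|r_t\|^2\le\Big(1-\frac{w_1}{5K}\Big)\|r_t\|^2 .\qquad∎$$

### D. Proof of Corollary 1

We use two facts about a $p\times q$ matrix of independent uniform signs [17, Theorems 4.4.5 and 4.6.1]. Each holds with probability at least $1-2e^{-x^2}$, for an absolute constant $C_0$.

- Its norm is at most $C_0(\sqrt p+\sqrt q+x)$.
- If $p\ge q$, all its singular values lie within $C_0(\sqrt q+x)$ of $\sqrt p$.

Take $x=\sqrt K$. Apply the first fact to $\sqrt{d_2}B$ and the second to $\sqrt{d_1}A^{\mathsf T}/0.98$. For sufficiently large $C$, with probability at least $1-4e^{-K}$,

$$0.95I\preceq AA^{\mathsf T}\preceq I,\qquad\|B\|^2\le8C_0^2(1+K/d_2)\le\Gamma/60 .$$

Since $\|y\|\le\|B\|$, Theorem 2(a) gives $\|\mathbb Ev_t\|\le1/20$. The entries of the features are independent and centered, so $L(\theta)\ge\|v-v^*\|^2/d_2$. Jensen's inequality yields $\mathbb EL(\theta_t)\ge0.95^2/d_2\ge0.9/d_2$. ∎

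### E. Proof of Theorem 3

The iteration is deterministic, and $P$ has no effect when $M=1$, so we index by local rounds. Put $G=AA^{\mathsf T}$. Then $D=\phi(G/K)$, and $\Xi=G\phi(G/K)+w_2BB^{\mathsf T}$ is symmetric. Lemma 1 gives

$$w_2XX^{\mathsf T}\preceq\Xi\preceq\tau XX^{\mathsf T},\qquad\Xi\prec2KI .$$

Consequently, $y=X\theta^*$ lies in the range of $\Xi$. The residual $r_t=-(I-\Xi/K)^ty$ tends to zero and has norm at most $\|y\|$. The coefficients $\omega_t=-\frac1K\sum_{j<t}r_j$ converge to $\omega=\Xi^+y$. This proves convergence to the interpolator $\hat\theta=(A^{\mathsf T}D\omega,w_2B^{\mathsf T}\omega)$.

(a) Since $\phi\le\tau$,

$$\|\hat\theta\|^2=\omega^{\mathsf T}\big(G\phi(G/K)^2+w_2^2BB^{\mathsf T}\big)\omega\le\tau\,\omega^{\mathsf T}\Xi\omega .$$

Furthermore,

$$\omega^{\mathsf T}\Xi\omega=2\omega^{\mathsf T}y-\omega^{\mathsf T}\Xi\omega\le2\langle X^{\mathsf T}\omega,\theta^*\rangle-w_2\|X^{\mathsf T}\omega\|^2\le1/w_2 .$$

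As $\tau/w_2\ge1$, we obtain $\|\hat\theta-\theta^*\|^2\le4\tau/w_2\le6.4\max\{1,\tau\}$. Now apply Lemma 3 with $\hat L(\hat\theta)=0$.

(b) By Lemma 1,

$$\Xi\succeq g\phi(g/K)I\succeq0.63\min\{\tau g,K\}I .$$

The bound follows from $v_t=w_2B^{\mathsf T}\Xi^{-1}(y+r_t)$, together with $w_2\le1$ and $\|r_t\|\le\|y\|$.

As $Q\to\infty$, we have $w_2\to1$ and $G\phi(G/K)\to KI$. Hence

$$\hat v\to B^{\mathsf T}(KI+BB^{\mathsf T})^{-1}y=(B^{\mathsf T}B+KI)^{-1}B^{\mathsf T}y .\qquad∎$$

### F. Proof of Theorem 4

**(a) Construction.** Let $\gamma=\phi(1/2)/\phi(1)$. Lemma 1 gives $1\le\gamma\le2$. Define two patient types by

$$\beta_+=\gamma/4,\quad\nu_+=1,\qquad\beta_-=1/4,\quad\nu_-=1/2,\qquad p_\pm=\sqrt{\nu_\pm-\beta_\pm^2}>0 .$$

Draw independent uniform signs $\sigma,\chi$ and an independent uniform index $J\in\{1,\dots,100K^2\}$. Set

$$a=1,\qquad b=(\beta_\sigma,\ \chi p_\sigma e_J),\qquad y=\sigma(\gamma-1)/16,$$

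where $e_J$ is a standard basis vector. Then $\|b\|^2=\nu_\sigma\le1$. The labels are realized by $u^*=-(\beta_++\beta_-)/4$ and $v^*=(1/2,0)$, so Assumption 2 holds.

The types are chosen so that

$$\phi(\nu_+)\beta_+=\phi(\nu_-)\beta_-=\phi(1/2)/4=:c_0 .$$

Write $v^{(0)}$ for the first coordinate of $v$, and $\bar r$ for the mean residual of a batch. By (2), a local round subtracts $\phi(1)\bar r$ from $u$ and $c_0\bar r$ from $v^{(0)}$. Therefore every iterate, and every average of iterates, satisfies

$$u=\kappa v^{(0)},\qquad\kappa=\phi(1)/c_0=4/\gamma\ge2.\tag{6}$$

**Test risk.** In this paragraph, expectations are over a new patient. Put $x_\sigma=\kappa+\beta_\sigma\ge9/4$. Under (6), the prediction is $x_\sigma v^{(0)}+\chi p_\sigma v^{(J)}$. The sign $\chi$ is independent and centered, so the second term can only increase the risk. Minimizing over $v^{(0)}$ gives

$$L(\theta)\ge L(0)\left(1-\frac{(\mathbb E[\sigma x_\sigma])^2}{\mathbb Ex_\sigma^2}\right)\ge L(0)\left(1-\frac{(1/8)^2}{(9/4)^2}\right)\ge0.99L(0).$$

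Here $L(0)=(\gamma-1)^2/256$, so it remains to bound $\gamma-1$ from below. Let $j$ take values in $\{0,\dots,Q-1\}$ with probabilities proportional to $(1-\eta)^j$, and take expectations over $j$. Then

$$\gamma=\mathbb E\Big(\frac{1-\eta/2}{1-\eta}\Big)^j\ge1+\frac\eta2\,\mathbb Ej .$$

Put $k=\min\{Q-1,\lfloor1/\eta\rfloor\}$. For $j\le k$ we have $1/4\le(1-\eta)^j\le1$. Hence $\mathbb Ej\ge\mathbb E[j\mid j\le k]\ge k/8$. Since $\eta k\ge\min\{\tau_0,1/2\}$, we obtain $\gamma-1\ge\min\{1,\tau_0\}/32$.

**Training loss.** With probability at least $0.99$, the $K$ indices $J_i$ are distinct. Assume this event. Write $x_i,p_i,\nu_i$ for the values belonging to patient $i$, and put $\phi_i=\phi(\nu_i)$. Define

$$\vartheta^{(0)}=\frac{v^{(0)}}{\sqrt{c_0}},\qquad\vartheta^{(i)}=\frac{v^{(J_i)}}{\sqrt{\phi_ix_i}},\qquad\tilde x_i=\big(\sqrt{c_0x_i},\ \chi_ip_i\sqrt{\phi_i}\,e_i\big),\qquad\tilde y_i=\frac{y_i}{\sqrt{x_i}} .$$

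By (6), $\langle\tilde x_i,\vartheta\rangle-\tilde y_i=r_i/\sqrt{x_i}$. Substitution shows that (2) is exactly the iteration of Lemma 2 with rows $\tilde x_i$.

The system is consistent, because each row has its own nonzero coordinate. Moreover,

$$\|\tilde x_i\|^2=c_0x_i+\phi_ip_i^2=\phi(1)+\nu_i\phi(\nu_i)<2 .$$

Lemma 2 therefore gives $\hat L(\theta_t)\to0$ almost surely.

**(b)** Let $z_t=\theta_t-\theta^*$. Let $\Omega$ be the union of the batches in round $t$, and put $\ell_t^2=\|I_\Omega r_t\|^2/(Ms)$. Every matrix or scalar at which $\phi$ is evaluated in (2) has its spectrum in $[0,1]$. Also, $\|A_\Omega\|,\|B_\Omega\|\le\sqrt{Ms}$. Lemma 1 then gives

$$z_{t+1}=z_t-\frac\tau{Ms}X_\Omega^{\mathsf T}X_\Omega z_t+f_t,\qquad\|f_t\|\le\frac{\tau\tau_0}{\sqrt2}\ell_t,\qquad\|z_{t+1}-z_t\|^2\le2\tau^2\ell_t^2 .$$

Using $\tau\le1/4$ and $\sqrt2\tau_0\ell_t\|z_t\|\le\ell_t^2/2+\tau_0^2\|z_t\|^2$, we get

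$$\begin{aligned}\|z_{t+1}\|^2&\le\|z_t\|^2-2\tau\ell_t^2+\sqrt2\tau\tau_0\ell_t\|z_t\|+2\tau^2\ell_t^2\\&\le(1+\tau\tau_0^2)\|z_t\|^2-\tau\ell_t^2 .\end{aligned}$$

Since $\|z_0\|\le1$ and $R\tau\tau_0^2\le1$, it follows that $\|z_t\|^2\le e$ for all $t\le R$. Summing the inequality gives $\tau\sum_{t<R}\ell_t^2\le1+e$.

Finally, $\mathbb E[\ell_t^2\mid\theta_t]=\hat L(\theta_t)$. Convexity and Lemma 3 yield

$$\mathbb EL(\bar\theta)\le\frac{2(1+e)}{\tau R}+\frac{60e\ln K}K .\qquad∎$$
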